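# Wavelet Least Squares Regression for Twice Censored Data with Dependent Censoring Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $Y$ is censored on the right by $R$, and $\min(Y,R)$ is censored on the left by $L$. Douas, Laroussi and Kharfouchi studied the strong $L_2$ consistency of a thresholded wavelet estimator of $\mathbf E(Y|X=x)$ when $L$ and $R$ are independent. We construct an estimator of the same type which is strongly consistent in that case, in every dimension, with atoms and unbounded inverse weights allowed. It remains strongly consistent for an arbitrary unknown joint law of $(L,R)$, provided that $L$ almost surely avoids the times $t$ at which $\{Y\le t\}$ is non-trivial and independent of $X$. This condition is necessary and sufficient for the regression function to be identified whatever $R$ may be. Under a quantitative form of the condition, with exponent $\kappa\in(0,2)$, and with bounded weights, the minimax risk for smoothness $s$ is $n^{-2s/(2s+d)}+n^{-2\kappa/(\kappa+2)}$ up to logarithmic factors. The estimator attains it without knowing $s$ or $\kappa$.

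**Keywords:** non-parametric regression, twice censored data, dependent censoring variables, hard thresholding, strong consistency, identifiability, minimax rate.

Non-parametric regression aims to recover $m(x)=\mathbf E(Y|X=x)$, the error being measured in $L_2$ of the law of $X$. When $Y$ is a lifetime, it is often only partly observed. In Model I of Patilea and Rolin (2006), one records $\max(\min(Y,R),L)$ and which of the three variables it equals, and $Y,R,L$ are independent. For this model, Messaci (2010) studied local averaging estimates of $m$, Kebabi, Laroussi and Messaci (2011) least squares estimates, and Kebabi and Messaci (2012) the rate of a kernel estimate. Our starting point is Theorem 2.1 of Douas, Laroussi and Kharfouchi (2023), on the almost sure $L_2$ convergence of a hard thresholding estimator with a scalar covariate.

These results rest on the independence of $L$ and $R$, which makes the probability of observing $Y$ a product of two estimable factors. The double censoring model of Turnbull (1974) assumes $L<R$ instead. Laroussi (2021) treats these standard schemes in a common framework, and Volgushev and Dette (2013) estimate quantiles when $Y,L,R$ are independent given $X$. We know of no consistency result in which the joint law of $(L,R)$ is left unspecified. Without a covariate, even $\mathbf EY$ is then unidentified in general.

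We show that the covariate supplies the missing information. Using a variable that is independent of selection given the outcome is an idea of D'Haultfœuille (2010), developed for regression by Breunig, Mammen and Simoni (2018). Identification in that approach rests on a completeness assumption. Here the recorded censoring times make completeness unnecessary, and a binary covariate can suffice for a continuous response. Tedesco (2026) uses an excluded covariate for a different problem, Archimedean dependence between a lifetime and its censoring time.

The first section presents the model and the estimator, the second states the results, and the third contains the proofs.

## 1. Model and recalls

### 1.1. Model

Let $X$ have an arbitrary law $\mu$ on $[0,1)^d$. For consistency and identification this covers $X\in\mathbb R^d$, by a change of variable in each coordinate. Let $Y,L,R$ be non-negative. We observe $n$ independent copies of $(X,Z,A)$, where

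$$Z=\max(\min(Y,R),L),\qquad A=\begin{cases}0&\text{if } L<Y<R,\\ 1&\text{if } L<R\le Y,\\ 2&\text{if } \min(Y,R)\le L.\end{cases}$$

We use the same letter for a measure and its distribution function. The laws of $Y,L,Z$ are $F,G,H$, and $S=1-F$. The conditional law of $Y$ is $F(\cdot|x)$, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. Put

$$H_k(dt)=\mathbf P(A=k,Z\in dt),\qquad w(t)=\mathbf P(L<t<R),\qquad W=\frac{1_{\{A=0\}}}{w(Z)}.$$

A *model* is a law of $(X,Y,L,R)$ satisfying the following two hypotheses.

$C_1$: $(L,R)$ is independent of $(X,Y)$.

$C_2$: $Y\le B$ for an unknown constant $B$, and $w(Y)>0$ a.s.

In every model, for bounded $h$,

$$\mathbf E[Wh(X,Z)]=\mathbf Eh(X,Y).\tag{1}$$

Hypothesis $C_1$ is $H_2$ of [5]. We do not assume its hypotheses $H_1$ (independence of $L$ and $R$), $H_3$ (which bounds $W$) or $H_4$ (continuity of $G$).

Hypothesis $C_2$ takes the place of the support condition $H_5$. The proof in [5] uses (1), which requires $w(Y)>0$ a.s., and $H_5$ does not ensure this. For example, let $L$ be uniform on $[0,5]$, $R=2$, and $Y$ uniform on $\{0,1,y\}$ and independent of $X$. Then $H_1$–$H_5$ hold for $y=3$ and $y=4$, with the same law of the data but different $m$.

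Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2([0,1]^d)$ with Lebesgue measure. Let $\varphi(x)$ be the indicator of $\{z:x\le z\}$, for the coordinatewise order. Define

$$\xi_1=\varphi(X)-\mathbf E\varphi(X),\qquad D(t)=\mathbf E[\xi_11_{\{Y\le t\}}],$$

$$J=\{t:0<F(t)<1\},\qquad N=\{t\in J:D(t)=0\}.$$

The function $D(t)$ is $z\mapsto\mathbf P(X\le z,Y\le t)-\mathbf P(X\le z)F(t)$. Hence $D(t)=0$ exactly when $\{Y\le t\}$ is independent of $X$. For instance, $N$ is empty in a proportional hazards model with a non-constant covariate effect.

Two further hypotheses are used only for rates.

$C_3$: $w\ge w_0>0$ on the convex hull of the support of $Y$.

$C_4$: for some $\kappa\in(0,2)$, we have $\mathbf P(L\in J,\ \|D(L)\|\le y)\le C_0y^\kappa$ for all $y>0$.

### 1.2. Estimation and properties

The product-limit weights of [5] cannot be kept. Suppose that $(L,R)$ equals $(0,3)$ or $(3/2,3/2)$ with equal probabilities and that $Y$ is uniform on $\{1,2\}$. Then $w(1)=w(2)=1/2$, whereas the product-limit estimates of these numbers tend to $1/3$ and $1$.

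We explain the new weights in the case of continuous laws. Put

$$\alpha(dt)=\mathbf P(L\in dt,L<R),\qquad a(dt)=1_{\{w(t)>0\}}\frac{\alpha(dt)}{w(t)},\qquad r=wS,$$

and write $a(t,u)\in[0,\infty]$ for the mass of the interval $(t,u)$. Lemma 3.2 will show that $a$ and the law of the data determine $r$. Since $H_0=wF$ as measures, we then recover

$$S(t)=\exp\Big(-\int_0^t\frac{dH_0}{r}\Big),\qquad \frac1w=\frac Sr.\tag{2}$$

To find $a$ we use one of two *instruments*, the constant function $\xi_0=1$ or $\xi_1$. Put $K_j(t)=\mathbf E[\xi_j1_{\{Z\le t\}}]$, so that $K_0=H$. We omit $j$ in statements that apply to both. An instrument is *valid* if

$$\mathbf E[\xi;\,A=2,Z\in dt]=K(t)\,a(dt)\ \text{ on }J,\qquad K\ne0\quad a\text{-a.e. on }J.\tag{3}$$

We solve (3) by a ridge regression at each time, in the spirit of Aalen's additive model [1], corrected so as to give a lower confidence bound for $a$.

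Ties among the $Z_i$ are broken by placing $A=1$ first, then $A=0$, then $A=2$. Remaining ties are broken by independent uniform marks attached to the observations. All comparisons in this subsection refer to that strict order.

Let $\mathbf E_n$, $\mathbf E_{n,1}$, $\mathbf E_{n,2}$ denote averages over the whole sample, its first $\lfloor n/2\rfloor$ elements, and the others. For $n\ge4$ set

$$\varepsilon=\frac{\log n}{\sqrt n},\qquad \hat\xi_0=1,\qquad \hat\xi_1=\varphi(X)-\mathbf E_{n,1}\varphi(X),\qquad \hat K_j(t)=\mathbf E_{n,1}[\hat\xi_j1_{\{Z\le t\}}].$$

For $\lambda$ in the grid of powers of $2$ lying in $[1/n,1]$, let

$$\omega_\lambda=(\|\hat K\|+\varepsilon)^2+\lambda,\qquad \psi_\lambda=\hat K/\omega_\lambda,$$

$$g_{\lambda,t,u}=1_{\{A=2,\,t<Z<u\}}\big(\langle\psi_\lambda(Z),\hat\xi\rangle-2\lambda\|\psi_\lambda(Z)\|^2\big),$$

$$\hat a(t,u)=\max_\lambda\big(\mathbf E_{n,2}\,g_{\lambda,t,u}-2\varepsilon^2/\lambda\big)_+.$$

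The instrument is chosen from the data. Let $\hat J$ be the interval spanned by the uncensored $Z_i$ of the first half, empty if there are none. Put

$$\tau_n=\max_{i\le n/2}\big\|\mathbf E_{n,2}\big[1_{\{A=2,Z\le Z_i\}}(\hat K_0(Z)\hat\xi_1-\hat K_1(Z))\big]\big\|,$$

$$\pi_n=\mathbf E_{n,2}1_{\{A=2,\ Z\in\hat J,\ \|\hat K_1(Z)\|\le\varepsilon\}}.$$

We use $\hat\xi_0$ if $\tau_n\le4\varepsilon$ and $\pi_n\ge1/\log n$, and $\hat\xi_1$ otherwise. Finally, define

$$\tilde r_i=\frac1n\sum_{j=1}^n1_{\{A_j\ne2,\,Z_j>Z_i\}}e^{-\hat a(Z_i,Z_j)},\qquad \hat r_i=(\sqrt{\tilde r_i}+\varepsilon)^2,$$

$$\hat\Lambda(t)=\frac1n\sum_{j=1}^n\frac{1_{\{A_j=0,\,Z_j\le t\}}}{\hat r_j},\qquad \hat W_i=1_{\{A_i=0\}}\frac{e^{-\hat\Lambda(Z_i)}}{\hat r_i}.$$

Since $xe^{-x}\le1-e^{-x}$, a telescoping sum gives $\mathbf E_n\hat W\le1$.

### 1.3. Wavelet bases

We use piecewise polynomial wavelets as in Alpert [2], orthonormalized for the empirical design as in Kohler [9] and [6, Chapter 18].

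Let $\Pi_M$ be the space of polynomials of degree at most $M$, and $q$ its dimension. A half-open dyadic cube is *admissible* if its volume is at least $1/n$. There are at most $2n$ such cubes. For a partition $\mathcal P$ of $[0,1)^d$ into admissible cubes, $\Pi_M\circ\mathcal P$ denotes the corresponding piecewise polynomials.

Work in $L_2(\hat\mu)$, where $\hat\mu=n^{-1}\sum_i\hat W_i\delta_{X_i}$. Take an orthonormal basis of $\Pi_M$. For each cube $Q$ with admissible children $Q'$, add an orthonormal basis of the orthogonal complement of $\Pi_M1_Q$ in $\sum_{Q'}\Pi_M1_{Q'}$. These bases are obtained by the Gram–Schmidt procedure, null vectors being discarded. Together they form an orthonormal system $(f_k)$.

Let $\mathbf T_{[0,b]}$ denote truncation to $[0,b]$, and let $M_n$ be the largest uncensored $Z_i$, or $0$ if there is none. Our estimator is

$$m_n=\mathbf T_{[0,M_n]}\Big(\sum_k\hat c_k1_{\{|\hat c_k|>\varepsilon\}}f_k\Big),\qquad \hat c_k=\mathbf E_n[\hat WZf_k(X)].\tag{4}$$

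Let $\hat k$ be the number of retained coefficients, and put

$$\ell_f=1_{\{A=0\}}\{(f(X)-Z)^2-(m(X)-Z)^2\}.$$

By orthonormality, hard thresholding minimizes the weighted empirical squared error plus $\varepsilon^2$ times the number of terms. Truncation does not increase that error. Each $f\in\Pi_M\circ\mathcal P$ agrees $\hat\mu$-a.e. with a combination of at most $q|\mathcal P|$ of the $f_k$. Comparison with $f$ and with the empty sum therefore gives

$$\mathbf E_n[\hat W\ell_{m_n}]+\varepsilon^2\hat k\le\mathbf E_n[\hat W\ell_f]+q\varepsilon^2|\mathcal P|,\qquad \hat k\le B^2/\varepsilon^2.\tag{5}$$

Let $\mathcal F_k$ consist of the functions $\mathbf T_{[0,b]}(\sum_Qp_Q1_Q)$, where $b\le B$, $p_Q\in\Pi_M$, and the sum runs over at most $2^dk$ admissible cubes. Then $m_n\in\mathcal F_{\hat k}$.

The truncation to $[0,B]$ of a linear space of dimension $v$ has an empirical $L_1$ cover of radius $\delta<B/4$ with at most $3(3eB/\delta)^{2(v+1)}$ elements [6, Theorems 9.4 and 9.5]. Counting the choices of cubes and discretizing $b$, we obtain, on any $n$ points, a cover of $\mathcal F_k$ of radius $B/n^2$ whose size $\mathcal N_k$ satisfies

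$$\log\mathcal N_k\le C(d,M)(k+1)\log n.\tag{6}$$

## 2. Results

**Theorem 2.1.** *Assume $C_1$ and $C_2$. If $L$ and $R$ are independent, or if $\mathbf P(L\in N)=0$, then the estimator (4) satisfies*

$$\int|m_n(x)-m(x)|^2\mu(dx)\underset{n\to\infty}{\longrightarrow}0\quad a.s.$$

The estimator is not told which alternative holds. The next theorem shows that the second one is sharp. We say that $m$ is *identified* in a model if every model with the same law of $(X,Z,A)$ has the same regression function $\mu$-a.e.

**Theorem 2.2.** *Fix the law of $(X,Y)$, with $Y\le B$, and the law $G$ of $L$, with $G(Y-)>0$ a.s. Then $m$ is identified in every model having these two laws if and only if $G(N)=0$.*

Let $\mathcal M(s,\kappa)$ be the set of models that satisfy $C_3$ and $C_4$, with fixed $B,w_0,C_0$, and in which $m$ belongs to a fixed Hölder ball of order $s>0$.

**Theorem 2.3.** *(a) Under $C_1$–$C_4$,*

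$$\mathbf E\|m_n-m\|_\mu^2\le C\inf_{\mathcal P,f}\Big\{\|f-m\|_\mu^2+|\mathcal P|\frac{\log^2n}n\Big\}+C\Big(\frac{\log^2n}n\Big)^{\frac{2\kappa}{\kappa+2}}.\tag{7}$$

*The infimum is over partitions $\mathcal P$ into admissible cubes and $f\in\Pi_M\circ\mathcal P$ with $|f|\le2B$. The constant depends only on $d,M,B,w_0,\kappa,C_0$. In particular, for $s\le M+1$,*

$$\sup_{\mathcal M(s,\kappa)}\mathbf E\|m_n-m\|_\mu^2\le C'\Big\{\Big(\frac{\log^2n}n\Big)^{\frac{2s}{2s+d}}+\Big(\frac{\log^2n}n\Big)^{\frac{2\kappa}{\kappa+2}}\Big\}.$$

*(b) Suppose that $B\ge2$, $w_0\le1/8$, and that $C_0$ and the Hölder radius are large enough. Then there is $c>0$ such that, for all large $n$, every estimator $\bar m_n$ satisfies*

$$\sup_{\mathcal M(s,\kappa)}\mathbf E\|\bar m_n-m\|_\mu^2\ge c\big(n^{-\frac{2s}{2s+d}}+n^{-\frac{2\kappa}{\kappa+2}}\big).$$

Thus, up to logarithms, the complete-data rate is attainable exactly when $\kappa\ge2s/(s+d)$. If $L$ has a bounded density and $\|D(t)\|$ is bounded below on $J$ by a multiple of the distance from $t$ to a finite set, then $C_4$ holds with $\kappa=1$. This allows conditional survival curves to cross, and the second term is then $n^{-2/3}$. Since the cubes in (7) may have unequal sizes, the estimator also adapts to local regularity, for every design law.

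The theorems rest on the following two lemmas.

**Lemma 2.4.** *(a) Under the hypotheses of Theorem 2.1, $\mathbf E_n|\hat W-W|\to0$ a.s.*

*(b) Under $C_1$–$C_4$, we have $\mathbf E[\mathbf E_n(\hat W-W)^2]\le C\varepsilon^{4\kappa/(\kappa+2)}$, where $C$ depends only on $d,w_0,\kappa,C_0$.*

**Lemma 2.5.** *Fix two laws as in Theorem 2.2 and a Borel set $\Gamma\subset J$. Let $P$ be the model in which an independent fair coin decides whether $R=L$ or $R=L+B+1$. Put*

$$v(t)=1+G(\Gamma\cap[0,t]),\qquad \nu(x)=1+\int_\Gamma(1-F(t|x))\,G(dt).$$

*There is a model $P'$ with the same $\mu$, with $F'(dt|x)=v(t-)F(dt|x)/\nu(x)$, with $G'\le2G$ as measures and $w'\ge w/2$ on $[0,B]$, such that*

$$m'(x)-m(x)\ge\frac12\int_\Gamma\operatorname{Cov}(Y,1_{\{Y>t\}}\,|\,X=x)\,G(dt).$$

*Moreover, the $\chi^2$ divergence of the law of $(X,Z,A)$ under $P'$ from its law under $P$ is at most $10\int_\Gamma\operatorname{Var}F(t|X)\,G(dt)$.*

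## 3. Proofs

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $Ce^{-c\log^2n}$. This property is preserved by intersecting polynomially many events with common constants. By the Borel–Cantelli lemma, such events occur for all large $n$ a.s. We take $n$ large throughout, since small $n$ only affects constants.

**Reduction to continuous laws.** Let $\Phi$ be the sum of the distribution functions of $R,Y,L$. For $V=R,Y,L$, with $j_V=0,1,2$ respectively, set

$$V^*=V+\Phi(V-)+(\Phi(V)-\Phi(V-))\frac{j_V+U_V}3,$$

where the $U_V$ are independent uniform variables. The starred variables have continuous laws and give the same $A$. The order of the $Z_i^*$ is the strict order of Section 1.2, so the $\hat W_i$ are unchanged. The independence hypotheses are preserved, and a.s.

$$w^*(Y^*)=w(Y),\qquad F^*(L^*)=F(L),\qquad D^*(L^*)=D(L).$$

Hence $W$, $\mathbf P(L\in N)$, $C_2$ and $C_4$ are preserved too. Each point of $J^*$ lies in an interval $[t+\Phi(t-),t+\Phi(t)]$ with $t$ in the convex hull of the support of $Y$, and $w^*\ge w(t)$ on this interval. So $C_3$ gives $w^*\ge w_0$ on $J^*$.

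In Lemmas 3.2, 3.3 and 2.4 we therefore assume that $Y,L,R$ have continuous laws. Then $J$ is an open interval and $S(Y)$ is uniform. Almost surely, $[Z_i,Z_j]\subset J$ whenever $A_i=0$, $A_j\ne2$ and $Z_i<Z_j$.

The first auxiliary lemma uses the offset symmetrization of Liang, Rakhlin and Sridharan [11].

**Lemma 3.1.** *Let $\mathcal G$ be a class of functions bounded in absolute value by $b$. Suppose that on any $n$ points it has an empirical $L_1$ cover of radius $b/n$ and size at most $\mathcal N$. Then, for an i.i.d. sample $V_1,\dots,V_n$ and $x>0$,*

$$\mathbf P\Big(\sup_{g\in\mathcal G}\Big\{|(\mathbf E_n-\mathbf E)g|-\frac{\mathbf Eg^2}{2b}\Big\}>\frac{7bx}n\Big)\le4\mathcal Ne^{-x}.$$

*Proof.* Fix a sign and put $h=\pm g-g^2/(4b)$ and $\vartheta=1/(7b)$. Then

$$\pm(\mathbf E-\mathbf E_n)g-\frac{\mathbf Eg^2}{2b}=(\mathbf E-\mathbf E_n)h-\frac{(\mathbf E+\mathbf E_n)g^2}{4b}.$$

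Let $\Sigma$ be the supremum of this expression. Introduce an independent copy of the sample and random signs $\sigma_i$. The Jensen and Cauchy–Schwarz inequalities give

$$\mathbf Ee^{\vartheta n\Sigma}\le\mathbf E\exp\Big(2\vartheta\sup_g\sum_i\Big[\sigma_ih(V_i)-\frac{g(V_i)^2}{4b}\Big]\Big).$$

Each summand is 2-Lipschitz in $g(V_i)\in[-b,b]$, so passing to the cover costs a factor $e^{4/7}<2$. For fixed $g$, since $|h|\le5|g|/4$, the expectation over the signs is at most

$$\exp\Big\{\Big(\frac{25}8\vartheta^2-\frac\vartheta{2b}\Big)\sum_ig(V_i)^2\Big\}\le1.$$

Thus $\mathbf Ee^{\vartheta n\Sigma}\le2\mathcal N$. Apply Markov's inequality for both signs. □

The population version of the process in $\tau_n$ is

$$U(t)=\mathbf E\big[1_{\{A=2,Z\le t\}}(H(Z)\xi_1-K_1(Z))\big].$$

**Lemma 3.2.** *(a) For every $t$, $r(t)=\mathbf E[1_{\{A\ne2,Z>t\}}e^{-a(t,Z)}]$.*

*(b) We have $K_1=wD$, and $\xi_1$ always satisfies the equation in (3). If $G(N)=0$, then $\xi_1$ is valid.*

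*(c) If $L$ and $R$ are independent, then $U\equiv0$ and $\xi_0$ is valid. The instrument $\xi_0$ is also valid if $G(N)=0$ and $U\equiv0$.*

*Proof.* By $C_1$ and the definition of $(Z,A)$,

$$\begin{aligned}\mathbf P(Z\le t|X)&=G(t)-w(t)(1-F(t|X)),\\ \mathbf P(A=2,Z\in dt|X)&=G(dt)-(1-F(t|X))\alpha(dt).\end{aligned}\tag{8}$$

In particular, $r=G-H$ and $F(t)G(dt)\le H_2(dt)\le G(dt)$. Also, $w(t)=\alpha(t)-\mathbf P(L<R\le t)$ is continuous and $dw\le d\alpha$.

We claim that $\alpha\{w=0\}=0$. For rational $y$, let $\alpha_y$ be the law of $L$ restricted to the event $\{L<y<R\}$. For $t<y$ we have $\alpha_y(t)\le w(t)$. A finite measure does not charge the set where its distribution function vanishes, so $\alpha_y\{w=0\}=0$. The claim follows from $\alpha\le\sum_y\alpha_y$. Thus $d\alpha=w\,da$.

(a) By (8), $dr=S\,d\alpha-d(H_0+H_1)$. Let $a_k$ be the restriction of $a$ to $\{w>1/k\}$, a finite continuous measure. Integrating the differential of $u\mapsto r(u)e^{-a_k(t,u)}$ gives

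$$r(t)=\int_t^\infty e^{-a_k(t,u)}(H_0+H_1)(du)-\int_t^\infty e^{-a_k(t,u)}1_{\{w(u)\le1/k\}}S(u)\alpha(du).$$

Let $k\to\infty$ and use dominated convergence.

(b) Multiply (8) by the centred variable $\xi_1$ and take expectations. This gives $K_1=wD$ and

$$\mathbf E[\xi_1;A=2,Z\in dt]=D(t)\alpha(dt)=K_1(t)a(dt).$$

The zeros of $K_1$ in $J$ lie in $N\cup\{w=0\}$, which is $a$-null when $G(N)=0$.

(c) By (b), $dU=D\,(H\,d\alpha-w\,dH_2)$. Under independence, with $S_R$ the survival function of $R$,

$$d\alpha=S_R\,dG,\quad w=GS_R,\quad H=G(1-SS_R),\quad dH_2=(1-SS_R)\,dG.$$

Hence $H\,d\alpha=w\,dH_2$ and $U\equiv0$. If instead $G(N)=0$ and $U\equiv0$, the same equality of measures holds on $J$, because $\alpha,H_2\le G$.

In both cases $H\ge H_0>0$ on $J$, by $C_2$. So $da=dH_2/H$ on $J\cap\{w>0\}$, and $a$ is finite on compact subsets of $J$.

It remains to see that $w>0$ on $J$. Otherwise, $C_2$ and continuity provide $t<u$ in $J$ with $w(t)=0$ and $w>0$ on $(t,u]$. There $d\log w\le da$, which forces $a(t,u)=\infty$, a contradiction. □

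The Vapnik–Chervonenkis inequality for the empirical distribution function of $(X,Z)$ shows that, w.o.p. and for both instruments,

$$\|\hat\xi-\xi\|\le\varepsilon,\qquad\sup_t\|\hat K(t)-K(t)\|\le\varepsilon.\tag{9}$$

On this event,

$$\|K\|^2+\lambda\le\omega_\lambda\le(\|K\|+2\varepsilon)^2+\lambda.\tag{10}$$

Note also that $\xi,\hat\xi,K,\hat K$ all have norm at most $1$.

**Lemma 3.3.** *Put $\theta_\lambda=\langle\psi_\lambda,K\rangle$. W.o.p., for each valid instrument, all $\lambda$ in the grid and all $t<u$ in $J$,*

$$\int_t^u\theta_\lambda\,da-4\lambda\int_t^u\|\psi_\lambda\|^2dH_2-\frac{4\varepsilon^2}\lambda\le\hat a(t,u)\le a(t,u).$$

*Proof.* Condition on the first half of the sample and assume (9). Write $g=g_{\lambda,t,u}$ and $V=\int_t^u\|\psi_\lambda\|^2dH_2$. By (3), $\int_J\|K\|\,da\le1$, so $\theta_\lambda$ is $a$-integrable on $J$. By (3) and (9),

$$\Big|\mathbf Eg-\int_t^u\theta_\lambda\,da+2\lambda V\Big|\le\varepsilon\sqrt V\le\lambda V+\frac{\varepsilon^2}\lambda.$$

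Since $\|\psi_\lambda\|\le1/(2\sqrt\lambda)$, we have $|g|\le2\|\psi_\lambda(Z)\|\le2/\lambda$ and $\mathbf Eg^2\le4V$. As $(t,u)$ varies, $g$ takes at most $(n+1)^2$ vectors of values on the sample. Apply Lemma 3.1 to the second half, with $b=2/\lambda$ and $x=\lceil n/2\rceil\varepsilon^2/14$. W.o.p., simultaneously in $\lambda,t,u$,

$$|(\mathbf E_{n,2}-\mathbf E)g|\le\lambda V+\varepsilon^2/\lambda.$$

Together these bounds give

$$\int_t^u\theta_\lambda\,da-4\lambda V-\frac{4\varepsilon^2}\lambda\le\mathbf E_{n,2}\,g-\frac{2\varepsilon^2}\lambda\le\int_t^u\theta_\lambda\,da.$$

Finally, $\theta_\lambda\le\|\hat K\|(\|\hat K\|+\varepsilon)/\omega_\lambda\le1$. □

**Proof of Lemma 2.4.** There are four steps.

*Step 1: the chosen instrument is valid.* Condition on the first half of the sample. By (9), replacing the estimated quantities in $\tau_n$ by the true ones costs at most $3\varepsilon$. Each of the resulting averages deviates from its mean by a vector of expected norm $O(n^{-1/2})$. By the bounded differences inequality, all these norms are at most $\varepsilon$ w.o.p. Using Hoeffding's inequality for $\pi_n$, we obtain w.o.p.

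$$\Big|\tau_n-\max_{i\le n/2}\|U(Z_i)\|\Big|\le4\varepsilon,$$

$$H_2(\hat J\cap N)-\varepsilon\le\pi_n\le H_2(J\cap\{\|K_1\|\le2\varepsilon\})+\varepsilon.$$

Under the hypotheses of Theorem 2.1 there are three cases.

- If $G(N)=0$ and $U\equiv0$, both instruments are valid.
- If $G(N)=0$ and $U\not\equiv0$, then $\mathbf P(U(Z)\ne0)>0$, because $\|U(t)-U(u)\|\le2|H(t)-H(u)|$ and $H(Z)$ is uniform. Hence $\liminf\tau_n>0$ a.s., and the valid instrument $\xi_1$ is eventually chosen.
- If $G(N)>0$, then $L$ and $R$ are independent and $U\equiv0$. Moreover, $\hat J\uparrow J$ a.s. by $C_2$, and $H_2(N)\ge\int_NF\,dG>0$. So the valid instrument $\xi_0$ is eventually chosen.

Under $C_3$ and $C_4$ we have $G(N)=0$, and w.o.p. $\pi_n\le C_0(2\varepsilon/w_0)^\kappa+\varepsilon<1/\log n$. Then $\xi_1$ is valid and is chosen w.o.p.

It therefore suffices to treat a fixed valid instrument, which in part (b) is $\xi_1$.

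*Step 2: $\hat r_i$ is an upper bound.* Define $r_i$ like $\tilde r_i$, with $a$ in place of $\hat a$. Given the $i$th observation, $nr_i$ is a sum of $n-1$ independent variables in $[0,1]$, each of mean $r(Z_i)$ by Lemma 3.2(a). Bernstein's inequality gives, w.o.p. and for all $i$,

$$|r_i-r(Z_i)|\le\varepsilon\max\big(\sqrt{r(Z_i)},\varepsilon\big).$$

With Lemma 3.3 it follows that, whenever $A_i=0$,

$$|\sqrt{r_i}-\sqrt{r(Z_i)}|\le\varepsilon,\qquad\tilde r_i\ge r_i,\qquad\hat r_i\ge r(Z_i).\tag{11}$$

Consequently $\hat\Lambda\le\Lambda_n$, where $\Lambda_n(t)=\mathbf E_n[1_{\{A=0,Z\le t\}}/r(Z)]$. By (2), $\mathbf E\Lambda_n(t)=-\log S(t)$.

*Step 3: proof of (a).* Take $\lambda\asymp\sqrt\varepsilon$ in the grid. By (9) and (10),

$$\theta_\lambda\ge\frac{\|K\|^2}{(\|K\|+2\varepsilon)^2+\lambda}-\frac{\varepsilon\|K\|}\lambda,\qquad\lambda\|\psi_\lambda\|^2\le\min\Big\{1,\frac{\lambda(\|K\|+\varepsilon)^2}{(\|K\|^2+\lambda)^2}\Big\}.$$

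The last bound is deterministic and tends to $0$ at every point, including the zeros of $K$. Recall that $\int_J\|K\|\,da\le1$. Define

$$da^{(k)}=\frac{\|K\|^2}{\|K\|^2+1/k}\,da.$$

For each fixed $k$, Lemma 3.3 and dominated convergence show that a.s., for all large $n$,

$$\hat a(t,u)\ge a^{(k)}(t,u)-1/k\qquad\text{for all }t<u\text{ in }J.$$

Hence

$$\frac1n\sum_{A_i=0}(\tilde r_i-r_i)\le\frac1{n^2}\sum_{i\ne j}1_{\{A_i=0,A_j\ne2,Z_i<Z_j\}}\big(e^{1/k-a^{(k)}(Z_i,Z_j)}-e^{-a(Z_i,Z_j)}\big).$$

By the strong law for U-statistics, the right side converges a.s. to the mean of its bounded kernel. This mean tends to $0$ as $k\to\infty$, because $a^{(k)}\uparrow a$ on $J$ by validity. In view of (11),

$$\frac1n\sum_{A_i=0}|\hat r_i-r(Z_i)|\to0\quad\text{a.s.}$$

Fix $\delta>0$. By the strong law and monotonicity, $\Lambda_n\to-\log S$ a.s., uniformly on $\{S\ge\delta\}$. Since $\hat\Lambda\le\Lambda_n$, we have $\hat W_i\ge(1-o(1))S(Z_i)/\hat r_i$, uniformly over the $i$ with $A_i=0$ and $r(Z_i)\ge\delta$. For these $i$,

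$$(W_i-\hat W_i)_+\le o(1)+\delta^{-2}|\hat r_i-r(Z_i)|.$$

By (1), it follows that $\limsup\mathbf E_n(W-\hat W)_+\le\mathbf P(r(Y)<\delta)$ a.s. This tends to $0$ with $\delta$, by $C_2$. To conclude, write

$$\mathbf E_n|\hat W-W|=2\mathbf E_n(W-\hat W)_++\mathbf E_n\hat W-\mathbf E_nW,$$

and use $\mathbf E_n\hat W\le1$ and $\mathbf E_nW\to1$ a.s.

*Step 4: proof of (b).* Put $\rho=\varepsilon^{2\kappa/(\kappa+2)}$. On the event (9),

$$1-\theta_\lambda\le\frac{3\varepsilon}{\sqrt{\omega_\lambda}}+\frac\lambda{\omega_\lambda}\le\frac{3\varepsilon^2}{2\lambda}+\frac{5\lambda}{2\omega_\lambda},\qquad\lambda\|\psi_\lambda\|^2\le\frac\lambda{\omega_\lambda}.$$

On $J$ we have $da\le dG/w_0$, $dH_2\le dG$ and $\omega_\lambda\ge w_0^2\|D\|^2+\lambda$. By $C_4$, and because $\kappa<2$,

$$\int_J\frac{\lambda\,dG}{\lambda+\|D\|^2}\le C_0\int_0^\infty\frac{2\lambda y^{1+\kappa}}{(\lambda+y^2)^2}\,dy\le C\lambda^{\kappa/2}.$$

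Lemma 3.3, with $\lambda\asymp\varepsilon^{4/(\kappa+2)}$, now gives

$$0\le a(t,u)-\hat a(t,u)\le C(\lambda^{\kappa/2}+\varepsilon^2/\lambda)\le C\rho\qquad(t<u\text{ in }J).$$

For $A_i=0$, it follows from (11) that $\hat r_i\le e^{C\rho}(\sqrt{r(Z_i)}+2\varepsilon)^2$. Since $r\ge w_0S$ on $J$,

$$0\le1-\frac{r(Z_i)}{\hat r_i}\le C\Big(\rho+\frac\varepsilon{\sqrt{S(Z_i)}}\Big).\tag{12}$$

Next, w.o.p. and for all $t$ with $S(t)\ge\varepsilon^2$,

$$|\Lambda_n(t)+\log S(t)|\le\frac{C\varepsilon}{\sqrt{S(t)}},\qquad\mathbf E_n\frac{1_{\{A=0,Z\le t\}}}{S(Z)^{3/2}}\le\frac C{\sqrt{S(t)}}.\tag{13}$$

Indeed, the summands of the first average have size and variance at most $C/S(t)$. Those of the second have mean at most $2S(t)^{-1/2}$, size at most $S(t)^{-3/2}$ and variance at most $S(t)^{-2}$. Bernstein's inequality proves (13) at points where $S(t)=\varepsilon^2+k/n$, $k=0,1,\dots$, and monotonicity extends it to the other $t$.

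Let $\eta(y)=\rho(1+\log(1/y))+\min(1,\varepsilon/\sqrt y)$. By (12) and (13),

$$|\hat\Lambda(t)+\log S(t)|\le C\eta(S(t))\le C'\qquad\text{when }S(t)\ge\varepsilon^2.$$

For $A_i=0$ we have $W_i\le1/w_0$ and

$$\frac{\hat W_i}{W_i}=e^{-\hat\Lambda(Z_i)-\log S(Z_i)}\,\frac{r(Z_i)}{\hat r_i}.$$

Hence $|\hat W_i-W_i|\le C\eta(S(Y_i))$ if $S(Z_i)\ge\varepsilon^2$. If $S(Z_i)<\varepsilon^2$, monotonicity gives $e^{-\hat\Lambda(Z_i)}\le C\varepsilon^2$, while $\hat r_i\ge\varepsilon^2$. Then $\hat W_i\le C$ and the same bound holds.

Off the events used above, we still have $\hat W_i\le n$. Since $S(Y)$ is uniform,

$$\mathbf E[\mathbf E_n(\hat W-W)^2]\le C\int_0^1\eta(y)^2dy+Cn^2e^{-c\log^2n}\le C(\rho^2+\varepsilon^2\log n)\le C\rho^2.\qquad\square$$

**Proof of Lemma 2.5.** Atoms are allowed here. A censoring law with $R\in\{L,L+B+1\}$ is described by the sub-laws $\alpha$ and $\gamma$ of $L$ on $\{R>L\}$ and $\{R=L\}$. Under such a law, $A\ne1$ and

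$$H_0(dt|x)=\alpha(t-)F(dt|x),\qquad H_2(dt|x)=\gamma(dt)+F(t|x)\alpha(dt).\tag{14}$$

In $P$ we have $\alpha=\gamma=G/2$. Note that $\nu(x)=\mathbf E[v(Y-)|X=x]\in[1,2]$. Put $\bar\nu=\mathbf E\nu(X)$ and $\beta(t)=1_\Gamma(t)G(t-)/v(t-)\in[0,1]$. Integration by parts gives

$$\Psi(t|x):=\frac{\nu(x)F'(t|x)}{v(t)}=F(t|x)-\frac1{v(t)}\int_{\Gamma\cap[0,t]}F(u|x)\,G(du).$$

Let $\Psi(t)=\mathbf E\Psi(t|X)$, so that $0\le\Psi\le F$. Define non-negative measures

$$d\alpha'=\frac{\bar\nu}v(1-\beta)\,d\alpha,\qquad d\gamma'=d\gamma+\{F-(1-\beta)\Psi\}\,d\alpha.$$

Each is at most $G$. The product rule shows that $\alpha'(t)=\bar\nu\alpha(t)/v(t)$.

To compute the total mass, consider the probability measure $\bar F(dt)=v(t-)F(dt)/\bar\nu$, whose distribution function is $v\Psi/\bar\nu$. The mass of $\alpha'$ is

$$\int\alpha'(t-)\bar F(dt)+\int\bar F\,d\alpha'=\int\alpha(t-)F(dt)+\int(1-\beta)\Psi\,d\alpha.$$

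So $\alpha'+\gamma'$ has mass $\frac12+\int\alpha(t-)F(dt)+\int F\,d\alpha=1$. This defines $P'$. We have $G'\le2G$ and $w'(t)=\alpha'(t-)\ge w(t)/2$ on $[0,B]$, so $C_2$ holds. The bound on $m'-m$ follows from

$$m'(x)-m(x)=\frac{\operatorname{Cov}(Y,v(Y-)\,|\,X=x)}{\nu(x)}.$$

Finally, put $\Delta(t,x)=F(t|x)-F(t)$ and $\zeta(x)=\int_\Gamma|\Delta(t,x)|\,G(dt)$. Then

$$|\bar\nu/\nu(x)-1|\le\zeta(x),\qquad|\Psi(t|x)-\Psi(t)-\Delta(t,x)|\le\zeta(x).$$

By (14), the likelihood ratio on $\{A=0\}$ is $\bar\nu/\nu(x)$. On $\{A=2\}$ we have $H_2(dt|x)\ge\alpha(dt)$, and the density of $H_2'(\cdot|x)-H_2(\cdot|x)$ with respect to $\alpha$ is

$$-\Delta(t,x)+(1-\beta(t))\Big\{\Psi(t|x)-\Psi(t)+\Big(\frac{\bar\nu}{\nu(x)}-1\Big)\Psi(t|x)\Big\}.$$

The likelihood ratio therefore differs from $1$ by at most $1_{\{A=2,Z\in\Gamma\}}|\Delta(Z,X)|+2\zeta(X)$. Let $I=\int_\Gamma\operatorname{Var}F(t|X)\,G(dt)$. Since $H_2(dt|x)\le G(dt)$ and $\mathbf E\zeta(X)^2\le I$, the divergence is at most $2I+8I$. □

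**Proof of Theorem 2.1.** For $|f|\le2B$, by (1),

$$\mathbf E[W\ell_f]=\|f-m\|_\mu^2,\qquad|\ell_f|\le4B|f(X)-m(X)|\le12B^2.\tag{15}$$

Let $k_n=\lfloor B^2/\varepsilon^2\rfloor$. By (5) and (6), $m_n\in\mathcal F_{k_n}$ and $\log\mathcal N_{k_n}=o(n)$.

Fix $y>0$ and $b\ge12yB^2$. Apply Lemma 3.1, with $x=n/b^2$, to the functions $g=\min(W,y)\ell_f$, $f\in\mathcal F_{k_n}$. By the Borel–Cantelli lemma, a.s.

$$\limsup_n\sup_g|(\mathbf E_n-\mathbf E)g|\le\frac{(12yB^2)^2}{2b}+\frac7b.$$

Let $b\to\infty$. Then let $y\to\infty$, using $\mathbf E_n(W-y)_+\to\mathbf E(W-y)_+$ a.s. and $\mathbf EW=1$. With Lemma 2.4(a), this yields

$$\sup_{f\in\mathcal F_{k_n}}\big|\mathbf E_n[\hat W\ell_f]-\|f-m\|_\mu^2\big|\to0\quad\text{a.s.}$$

A fixed dyadic step function $f$ with values in $[0,B]$ belongs to $\mathcal F_{k_n}$ for large $n$. Thus (5) gives

$$\limsup_n\|m_n-m\|_\mu^2\le\|f-m\|_\mu^2\quad\text{a.s.}$$

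The conditional expectations of $m$ given the uniform dyadic partitions converge to $m$ in $L_2(\mu)$, so the right side can be made arbitrarily small. □

**Proof of Theorem 2.2.** Suppose that $G(N)>0$ and apply Lemma 2.5 with $\Gamma=N$. For $t\in N$ we have $F(t|X)=F(t)\in(0,1)$ a.s. Hence the two laws of the data coincide, and the conditional covariance in the lemma is positive a.s. So $\mathbf Em'(X)>\mathbf Em(X)$, and $m$ is not identified in $P$.

Conversely, suppose that $G(N)=0$, and let a second, primed, model give the same law of the data. Apply the reduction to continuous laws to both, taking for $\Phi$ the sum of all six distribution functions. The laws of the data remain equal. By $C_2$, both $F$ and $F'$ are equivalent to $H_0$, so $J'=J$.

By Lemma 3.2(b), $a'=a$ on $J\cap\{K_1\ne0\}$, and $a$ vanishes on the rest of $J$. Thus $a'\ge a$ on $J$, and Lemma 3.2(a) gives $r'\le r$ on $J$.

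The rest of $J$ is contained in $N\cup\{w=0\}$. On $J\cap\{w=0\}$ we have $r'=0$, hence $w'=0$, so $a'$ has no mass there. Also $\int_NF'\,dG'\le H_2(N)\le G(N)=0$, so $a'(N)=0$.

Therefore $a'=a$ and $r'=r$ on $J$. By (2), the weights $W$ agree in the two models. Returning to the original variables, $m(X)=\mathbf E[WZ|X]=m'(X)$ a.s. □

**Proof of Theorem 2.3.** (a) Fix $\mathcal P$ and $f_0\in\Pi_M\circ\mathcal P$ with $|f_0|\le2B$. For $f\in\mathcal F_k\cup\{f_0\}$, consider $g=W\ell_f$ and $g=(f(X)-m(X))^2$. By (15) and $C_3$, both satisfy

$$\mathbf Eg=\|f-m\|_\mu^2,\qquad|g|\le b,\qquad\mathbf Eg^2\le b\,\mathbf Eg,$$

for some $b=b(B,w_0)$. Apply Lemma 3.1, (6) and a union bound over $k\ge0$. With probability at least $1-1/n$, for all these $k,f,g$,

$$|(\mathbf E_n-\mathbf E)g|\le\tfrac12\|f-m\|_\mu^2+C(k+1)\frac{\log n}n.$$

Put $\Xi=\mathbf E_n(\hat W-W)^2$. By (15) and the Cauchy–Schwarz inequality,

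$$|\mathbf E_n[(\hat W-W)\ell_f]|\le\tfrac16\mathbf E_n(f-m)^2+24B^2\Xi.$$

On the same event, therefore,

$$\big|\mathbf E_n[\hat W\ell_f]-\|f-m\|_\mu^2\big|\le\tfrac34\|f-m\|_\mu^2+C\Xi+C(k+1)\frac{\log n}n.$$

Use this in (5), with $(f,k)=(m_n,\hat k)$ and $(f,k)=(f_0,0)$:

$$\tfrac14\|m_n-m\|_\mu^2+\hat k\Big(\varepsilon^2-C\frac{\log n}n\Big)\le\tfrac74\|f_0-m\|_\mu^2+C\varepsilon^2|\mathcal P|+C\Xi.$$

The coefficient of $\hat k$ is non-negative for large $n$, and the exceptional event contributes at most $B^2/n$ to the risk. Taking expectations and applying Lemma 2.4(b) proves (7).

For the Hölder bound, take Taylor polynomials on a uniform dyadic partition of side $h\asymp\varepsilon^{2/(2s+d)}$. The uniform approximation error is $O(h^s)$, and $|\mathcal P|=h^{-d}$.

(b) Let $X$ be uniform and $Y\in\{1,2\}$, so that $J=[1,2)$.

The first term is the classical bound. With $L=0$ and $R=3$ nothing is censored, and $C_3$ and $C_4$ hold. Perturb $m=3/2$ by smooth bumps of height $\pm ck^{-s}$ on $k^d$ equal cubes, where $k\asymp n^{1/(2s+d)}$. Changing one sign produces a $\chi^2$ divergence $O(1/n)$ per observation and a squared distance of order $k^{-2s-d}$. Assouad's lemma [15, Chapter 2] gives a risk of at least $c'k^{-2s}$.

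For the second term, put $h=n^{-1/(\kappa+2)}$ and apply Lemma 2.5 with

$$p(x):=\mathbf P(Y=1|X=x)=\tfrac12+h(x_1-\tfrac12),\qquad G=(1-h^\kappa)\delta_0+h^\kappa\delta_1,\qquad\Gamma=\{1\}.$$

We check that $P$ and $P'$ belong to $\mathcal M(s,\kappa)$ for large $n$. On $[1,2]$ we have $w\ge1/4$ and $w'\ge1/8$. In $P'$, the function $p$ is replaced by

$$\bar p=\frac p{1+h^\kappa(1-p)}.$$

The regression functions $2-p$ and $2-\bar p$ have derivatives of each positive order of size $O(h)$, so they lie in the Hölder ball.

Both $p$ and $\bar p$ depend only on $x_1$ and have slope at least $h/2$. Hence, in both models,

$$|D(1)(z)|\ge\frac h4\,z_1(1-z_1)z_2\cdots z_d,$$

and so $\|D(1)\|\ge c_dh$ with $c_d>0$. The probability in $C_4$ is then at most $2h^\kappa1_{\{y\ge c_dh\}}\le2c_d^{-\kappa}y^\kappa$, as required.

By Lemma 2.5, $m'-m\ge h^\kappa p(1-p)/2\ge h^\kappa/10$. The divergence per observation is at most $10h^{\kappa+2}/12\le1/n$, so the divergence between the two samples is at most $e-1$. Le Cam's two-point bound [15, Chapter 2] gives a risk of at least $ch^{2\kappa}=cn^{-2\kappa/(\kappa+2)}$. The larger of the two lower bounds is at least half their sum, which proves (b). □
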